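# The Number of Moral Graphs of Feedback Models is $2^{(7/20+o(1))n^2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern of strong associations can be explained by a linear model with feedback when its graph is the moral graph of a digraph, acyclic or not. We show that there are $2^{(7/20+o(1))n^2}$ such graphs on $n$ vertices. Almost all of them split into three cliques and a remainder in the proportions $4:3:2:1$, and almost all need at least $(1/50-o(1))n^2$ pairs of mutual causes in every explanation. More generally, for every $\kappa>0$ we determine the growth rate and typical structure of the graphs whose edges can be covered by $\kappa n$ cliques.

## 1 INTRODUCTION

An analyst who has found the zeros of a concentration matrix holds an undirected graph, and would like a causal model that accounts for it. Verma and Pearl [12] showed that it is $\mathcal{NP}$-complete to decide whether such a graph is the moral graph of a directed acyclic graph (dag). Li, Korb and Allison [7] extended this to graphs of maximum degree five. Roberts and Sheng [10] studied the same graphs under the name of phylogeny graphs.

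The reduction in [12] depends on acyclicity: an assignment that falsifies a factor is rejected because it would close a directed cycle. Directed cycles, however, have a causal meaning, namely feedback [11]. In a linear system $x=Bx+\epsilon$ with $I-B$ invertible and diagonal noise covariance $\Omega$, the concentration matrix is $(I-B)^{T}\Omega^{-1}(I-B)$. For generic coefficients its graph is the moral graph of the digraph of $B$, whether or not that digraph has cycles. This paper asks how much an analyst can explain by accepting feedback, and what the graphs explained in this way look like.

A digraph supplies one clique for each vertex, so the question concerns graphs whose edges can be covered by few cliques. The least number of cliques needed is the intersection number of Erdős, Goodman and Pósa [4]. Covers by $n$ cliques characterize the competition graphs of digraphs with loops allowed [3]. Covers by $m$ cliques describe the patterns of marginal dependence produced by $m$ independent hidden causes [8].

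Little seems to be known about the number of such graphs. Listing the cliques gives the bound $2^{mn}$, which says nothing once $m\ge n/2$. The chordal graphs, all of which are moral, number $2^{n^2/4+O(n)}$ [1]. A random graph has intersection number of order $n^2/\log^2 n$ [5], so it lies far outside our range. Bollobás and Brightwell [2] counted unions of cliques with the size of the cliques prescribed rather than their number. We know of no earlier determination of the growth rate for a linear number of cliques.

We find this growth rate for every $\kappa n$ (Theorem 6.1) and describe the typical graph (Theorem 7.1). The typical graph gains a new large clique each time $\kappa$ passes a multiple of $1/3$. Feedback models correspond to $\kappa=1$, and almost every graph they explain forces quadratically many cycles of length two (Theorem 7.3).

Two tools are borrowed. Lemma 4.2 uses the container algorithm of Kleitman and Winston [6], applied to sparse rather than independent sets, as has been done before, for example in [9]. Lemma 4.3 averages over level sets, a standard device for rounding fractional cuts. All proofs are given in full.

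## 2 PRELIMINARIES

All graphs have vertex set $V=\{1,\dots,n\}$. A digraph has no loops, but it may contain a *two-cycle*, that is, both $u\to v$ and $v\to u$. A clique need not be maximal and may be empty.

**2.1 Definition.** The *family* of a vertex in a digraph $D$ consists of the vertex and its parents. The *moral graph* of $D$ joins two vertices when some family contains both. A graph is *moral* if it is the moral graph of a dag, and *loosely moral* if it is the moral graph of any digraph. We write $\mathcal L_n$ for the set of loosely moral graphs, and $\mathcal C_{n,m}$ for the set of graphs whose edges can be covered by $m$ cliques. □

**2.2 Problem.** *Estimate the size of $\mathcal L_n$ and describe its typical member.* □

Taking $K_v$ to be the family of $v$ gives the following restatement.

**2.3 Lemma.** *$G$ is loosely moral iff its edges can be covered by cliques $K_v$, one for each vertex $v$, with $v\in K_v$. In particular, $\mathcal L_n\subseteq\mathcal C_{n,n}$.* □

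**2.4 Example.** The chordless 4-cycle is not moral, but it is the moral graph of a directed 4-cycle. The graph $K_{2,3}$ is not even loosely moral, since it has five vertices, six edges and no triangle. □

**2.5 Definition.** For $\kappa>0$ let

$$k=\lceil 3\kappa\rceil+1,\qquad \lambda=\frac{6(k-1-2\kappa)}{k(k^2-1)},\qquad \beta_i=\frac1k+\lambda\Big(\frac{k+1}{2}-i\Big)\quad(1\le i\le k),$$

$$c(\kappa)=\sum_{i<j}\beta_i\beta_j=\frac{k-1}{2k}-\frac{3(k-1-2\kappa)^2}{2k(k^2-1)}. \qquad\square$$

Direct substitution gives

$$\sum_i\beta_i=1,\qquad \sum_i(i-1)\beta_i=\kappa,\qquad \beta_i-\beta_{i+1}=\lambda,\qquad 0<\beta_k\le\lambda. \tag{1}$$

The last two inequalities amount to $k-2<3\kappa\le k-1$. For $\kappa=1$ we have $k=4$, $\lambda=1/10$, $\beta=(4,3,2,1)/10$ and $c(1)=7/20$.

From now on $\kappa$ is fixed, $m=\lfloor\kappa n\rfloor$, and implied constants may depend on $\kappa$. Logarithms are to base 2, $\operatorname{Ent}$ denotes Shannon entropy, and $x_+=\max(x,0)$.

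## 3 A SUFFICIENT CONDITION

One clique is enough to give a vertex an arbitrary neighborhood inside another clique. Both lower bounds come from this observation.

**3.1 Proposition.** *$\log|\mathcal C_{n,m}|\ge c(\kappa)n^2-O(n)$.*

**Proof:** Take disjoint sets $B_1,\dots,B_k$ with $|B_i|=\lfloor\beta_i n\rfloor$. For every $i<j$ and $v\in B_j$, choose any set $N_i(v)\subseteq B_i$ and put $K(v,i)=\{v\}\cup N_i(v)$. By (1) there are at most $m$ sets $K(v,i)$. Let $G$ be the union of the cliques on these sets.

The neighbors of $v\in B_j$ in $B_i$, for $i<j$, are exactly the members of $N_i(v)$. Different choices therefore give different graphs. The logarithm of the number of choices is $\sum_{i<j}|B_i||B_j|=c(\kappa)n^2-O(n)$. □

**3.2 Proposition.** *$\log|\mathcal L_n|\ge \frac7{20}n^2-O(n)$.*

**Proof:** Use the same construction with parts of sizes $4q,3q,2q,q$, where $q=\lfloor n/10\rfloor$. Fix bijections $\pi_1:B_2\cup B_4\to B_1$ and $\pi_2:B_3\cup B_4\to B_2$, and require $\pi_i(v)\in N_i(v)$ whenever $\pi_i(v)$ is defined. This leaves $2^{35q^2-7q}$ choices. Assign the cliques to vertices as follows:

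1. $K(v,1)$ goes to $\pi_1(v)$ for $v\in B_2\cup B_4$.
2. $K(v,2)$ goes to $\pi_2(v)$ for $v\in B_3\cup B_4$.
3. $K(v,1)$ goes to $v$ for $v\in B_3$.
4. $K(v,3)$ goes to $v$ for $v\in B_4$.

Every clique is assigned to one of its members, and every vertex in the four parts receives exactly one. Give each leftover vertex its singleton and apply Lemma 2.3. □

## 4 A NECESSARY CONDITION

Every cover is close to one of a small number of patterns.

**4.1 Definition.** A *template* consists of a graph $H$ and sets $S_t,T_t\subseteq V$ for $1\le t\le m$, such that $|S_1|\ge\dots\ge|S_m|$ and every vertex of $S_t$ is non-adjacent in $H$ to at most $n^{3/4}$ other vertices of $S_t$. A graph $G$ with a cover $C_1,\dots,C_m$ *fits* the template if $H\subseteq G$ and $C_t\setminus S_t=T_t$ for all $t$. □

**4.2 Lemma.** *There is a collection of $2^{O(n^{7/4}\log n)}$ templates such that every graph with a cover by $m$ cliques fits one of them, after the cliques are renumbered.*

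**Proof:** Start with the edgeless graph $H$. As long as some clique of the cover contains at least $n^{5/4}$ pairs that are not in $H$, add all its pairs to $H$. This happens at most $n^{3/4}$ times, so the final $H$ is one of at most $2^{n^{7/4}}$ graphs. For the rest of the proof, "non-neighbor" refers to this $H$.

Let $C$ be a clique of the cover, and let $C'$ consist of the vertices of $C$ with at most $n^{1/2}$ non-neighbors in $C$. Since $C$ contains fewer than $n^{5/4}$ non-adjacent pairs, $|C\setminus C'|\le2n^{3/4}$.

Put $Z=V$ and $P=\emptyset$. While some vertex of $Z$ has more than $n^{3/4}$ non-neighbors in $Z$, do the following:

1. Take the least such vertex $z$ and delete it from $Z$.
2. If $z\in C'$, add $z$ to $P$ and also delete all its non-neighbors from $Z$.

Let $S$ be the final $Z$, and let $T=C\setminus S$. The set $S$ has the property required in Definition 4.1, and $|P|\le n^{1/4}$. The run is unchanged if we test $z\in P$ instead of $z\in C'$, so $H$ and $P$ determine $S$.

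A deleted vertex of $C'$ is either in $P$ or a non-neighbor of a member of $P$. Hence $|T|\le2n^{3/4}+n^{1/4}(1+n^{1/2})\le4n^{3/4}$. Given $H$, there are thus $2^{O(n^{3/4}\log n)}$ possibilities for $(S,T)$. Do this for all $m$ cliques, and number them by decreasing $|S|$. □

Now let $\mathcal F$ be a nonempty set of graphs, each with one chosen cover, all fitting the same template. Draw $G$ uniformly from $\mathcal F$, so that $C_1,\dots,C_m$ become random sets. Let $p_{uv}$ be the probability that $uv$ is an edge, and let $h_{uv}\le1$ be the entropy of this event. For edges of $H$ we have $p_{uv}=1$ and $h_{uv}=0$.

Suppose each vertex is given a *level* $y_v\in[0,1]$. The *weight* of a pair is $W_{uv}=1-\min(y_u,y_v)$. For $0\le\xi<1$ put

$$U_\xi=\{v:y_v>\xi\},\qquad C_t^\xi=C_t\cap S_t\cap U_\xi,$$

and let $E_\xi$ be the set of edges of $G$ that do not lie inside $U_\xi$.

**4.3 Lemma.** *For any choice of levels,*

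$$\log|\mathcal F|\le\sum_{uv}W_{uv}h_{uv}+\int_0^1\operatorname{Ent}\big(C_1^\xi,\dots,C_m^\xi\,\big|\,E_\xi\big)\,d\xi,$$

*where the sum is over unordered pairs. The integral is at most $\sum_t\sum_{v\in S_t}y_v$.*

**Proof:** The edges inside $U_\xi$ are those covered by the sets $C_t\cap U_\xi=(T_t\cap U_\xi)\cup C_t^\xi$. So $E_\xi$ and the sets $C_t^\xi$ determine $G$, and

$$\log|\mathcal F|\le\operatorname{Ent}(E_\xi)+\operatorname{Ent}(C_1^\xi,\dots,C_m^\xi\mid E_\xi).$$

The first term is at most the sum of $h_{uv}$ over the pairs not inside $U_\xi$. The second is at most $\sum_t|S_t\cap U_\xi|$. Now integrate. The pair $uv$ fails to lie inside $U_\xi$ on an interval of length $W_{uv}$, and $v$ lies in $U_\xi$ on an interval of length $y_v$. □

## 5 AN AUXILIARY OPTIMIZATION

The construction of Section 3 uses disjoint large cliques, whereas the sets $S_t$ may overlap arbitrarily. This section provides the inequality that shows overlap to be a loss.

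Let $b=(b_1,b_2,\dots)$ be a finitely supported sequence of nonnegative numbers with sum $r$, and put

$$\Phi(b)=\sum_{i<j}(b_i-\lambda)b_j=\frac{r^2}{2}-\sum_j\Big(\frac{b_j^2}{2}+(j-1)\lambda b_j\Big).$$

Let $\varphi(r)\ge0$ be the number for which the terms $b_j^*=(\varphi(r)-(j-1)\lambda)_+$ sum to $r$, and let $F(r)=\Phi(b^*)$. By (1),

$$F(1)=c(\kappa)-\lambda\kappa,\qquad \varphi(\beta_i+\dots+\beta_k)=\beta_i. \tag{2}$$

**5.1 Lemma.**

*1. $F(0)=0$, and $F'$ is continuous, vanishes on $[0,\lambda]$, and is strictly increasing on $[\lambda,\infty)$.*

*2. If $0\le s\le r$, then $F(r)\ge F(r-s)+(s-\lambda)(r-s)$, with equality only if $s=\varphi(r)$.*

**Proof:** On an interval where exactly $\ell$ terms $b_j^*$ are positive, both $\varphi$ and each of these terms have derivative $1/\ell$. Differentiating the second expression for $\Phi$ gives $F'(r)=r-\varphi(r)$. Since $\ell=1$ for $0<r\le\lambda$ and $\ell\ge2$ for $r>\lambda$, the first claim follows.

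For any $b$ with sum $r$,

$$\Phi(b^*)-\Phi(b)=\frac12\sum_j(b_j-b_j^*)^2+\sum_j\big(b_j^*+(j-1)\lambda-\varphi(r)\big)(b_j-b_j^*).$$

A term of the last sum is zero if $b_j^*>0$ and nonnegative otherwise. So $b^*$ is the unique maximizer of $\Phi$ among sequences with sum $r$. To obtain the second claim, let $b$ consist of $s$ followed by the maximizer for $r-s$. □

Let $w(s)=(1-\lambda/s)_+$, with $w(0)=0$. On the compact region $0\le a\le\min(r,s)$, $r\le1$, $s\le1$, define the continuous function

$$g(r,a,s)=\int_0^1F'(r-xa)\,dx-w(s)(r-s).$$

It satisfies

$$w(s)\,a\,(r-s)=F(r)-F(r-a)-a\,g(r,a,s). \tag{3}$$

**5.2 Lemma.** *We have $g\ge0$ and $g\ge w(s)(s-r)$. If $r>\lambda$, then $g=0$ only if $a=s=\varphi(r)$.*

**Proof:** The integral is nonnegative, and it is positive when $r>\lambda$. This gives the second inequality, and it proves the other claims when $s\le\lambda$ or $s\ge r$. If $\lambda<s<r$, then Lemma 5.1 gives

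$$\int_0^1F'(r-xa)\,dx\ \ge\ \int_0^1F'(r-xs)\,dx=\frac{F(r)-F(r-s)}{s}\ \ge\ w(s)(r-s).$$

The first inequality is strict unless $a=s$, and the second is strict unless $s=\varphi(r)$. □

## 6 COUNTING ANALYSIS

**6.1 Theorem.** *For every fixed $\kappa>0$,*

$$\log|\mathcal C_{n,\lfloor\kappa n\rfloor}|=c(\kappa)n^2+O(n^{7/4}\log n).$$

*Moreover, $\log|\mathcal L_n|=\frac7{20}n^2+O(n^{7/4}\log n)$.*

**Proof:** The lower bounds are Propositions 3.1 and 3.2. By Lemmas 2.3 and 4.2, it is enough to show that a set $\mathcal F$ fitting one template has $\log|\mathcal F|\le c(\kappa)n^2+n^{7/4}$.

The argument has three parts. We first choose levels for Lemma 4.3, then bound its integral, and then bound its sum over pairs. We keep track of the slack, which is needed in Section 7.

### 6.1.1 Construction of the Levels

Partition $V$ into *blocks* $A_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$ for $j\le m$, together with a last block $A_{m+1}$ holding the remaining vertices. For $j\le m$ put

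$$a_j=\frac{|A_j|}{n},\qquad s_j=\frac{|S_j|}{n},\qquad w_j=w(s_j),$$

and let $w_{m+1}=0$. Then $w_1\ge\dots\ge w_{m+1}$. Let $r_j=1-\sum_{i<j}a_i$ for $j\le m+1$, and let $g_j=g(r_j,a_j,s_j)$ for $j\le m$.

Give the vertices of $A_j$ the level $1-w_j$. A pair with ends in $A_i$ and $A_j$, where $i\le j$, then has weight $w_i$.

### 6.1.2 The Cost of the Cliques

A vertex of $S_t$ lies in some $A_j$ with $j\le t$, so its level is at most $1-w_t\le\lambda/s_t$. Hence $\sum_{v\in S_t}y_v\le\lambda n$ for every $t$. The integral in Lemma 4.3 is therefore at most $\lambda\kappa n^2$.

### 6.1.3 The Cost of the Pairs

Counting each pair at its earlier block gives

$$\sum_{uv}W_{uv}=\sum_{j\le m}w_j\left[|A_j|(nr_j-|A_j|)+\binom{|A_j|}{2}\right].$$

If an edge $uv$ of $H$ lies inside $S_j$ and has an end in $A_j$, give it the *credit* $Q_{uv}=w_j$. Its other end lies in a block of index at most $j$, so $j$ is unique and $Q_{uv}\le W_{uv}$. All other pairs have credit zero. By Definition 4.1,

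$$\sum_{uv}Q_{uv}\ge\sum_{j\le m}w_j\left[|A_j|(|S_j|-|A_j|)+\binom{|A_j|}{2}-n^{3/4}|A_j|\right].$$

Define

$$\sigma=\sum_{uv}\big(W_{uv}(1-h_{uv})-Q_{uv}\big).$$

Every term of $\sigma$ is nonnegative, because a pair with positive credit has $h_{uv}=0$. Subtracting the credits from the weights, we obtain

$$\sum_{uv}W_{uv}h_{uv}\le n^2\sum_{j\le m}w_ja_j(r_j-s_j)+n^{7/4}-\sigma.$$

By (3), the sum on the right equals $F(1)-F(r_{m+1})-\sum_ja_jg_j$. Lemma 4.3 and (2) now give

$$\log|\mathcal F|\le c(\kappa)n^2+n^{7/4}-n^2F(r_{m+1})-n^2\sum_{j\le m}a_jg_j-\sigma. \tag{4}$$

The three subtracted terms are nonnegative, which completes the proof. □

## 7 TYPICAL GRAPHS AND THEIR EXPLANATIONS

For disjoint vertex sets $X$ and $Y$, let $e(X,Y)$ be the number of edges between them.

**7.1 Theorem.** *For every $\kappa,\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, all but at most $2^{(c(\kappa)-\delta)n^2}$ graphs in $\mathcal C_{n,\lfloor\kappa n\rfloor}$ have a vertex partition $B_1,\dots,B_k$ with the following properties:*

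*1. $\big||B_i|-\beta_in\big|\le\varepsilon n$ for every $i$.*

*2. $B_1,\dots,B_{k-1}$ are cliques.*

*3. $\big|e(X,Y)-\frac12|X||Y|\big|\le\varepsilon n^2$ whenever $X$ and $Y$ are subsets of two different parts.*

**Proof:** Let $n$ tend to infinity along some sequence. Call $\mathcal F=\mathcal F_n$ *large* if its members, with their chosen covers, fit one template and $\log|\mathcal F|\ge(c(\kappa)-o(1))n^2$. If a large set is split into $2^{o(n^2)}$ pieces, then some piece is large. By (4), a large set satisfies

$$F(r_{m+1})=o(1),\qquad\sum_ja_jg_j=o(1),\qquad\sigma=o(n^2). \tag{5}$$

The proof has four parts. The first locates the partition, the second studies the pairs between its parts, and the third shows that the first $k-1$ parts are close to cliques. The fourth combines these facts. The partition will depend only on the template, so it also serves for every large subset of $\mathcal F$.

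### 7.1.1 Locating the Parts

Put $\rho_i=\beta_i+\dots+\beta_k$. By (1), $\rho_i>\lambda$ for $i<k$, while $\rho_k\le\lambda$. We find indices $j_1<\dots<j_{k-1}$ with

$$r_{j_i}=\rho_i+o(1),\qquad a_{j_i}=\beta_i+o(1),\qquad s_{j_i}=\beta_i+o(1).$$

Let $i<k$, and suppose that the earlier indices have been found. Let $j=j_{i-1}+1$, or $j=1$ if $i=1$. Then $r_j=\rho_i+o(1)$. Choose a positive $\eta=o(1)$ with $\sum_\ell a_\ell g_\ell=o(\eta)$.

By (5) and Lemma 5.1, $r_{m+1}\le\lambda+o(1)$, so $r_{m+1}<r_j-\eta$ for large $n$. The indices $\ell\ge j$ with $r_\ell>r_j-\eta$ therefore have $\sum a_\ell\ge\eta$, and one of them has $g_\ell=o(1)$. Call it $j_i$.

Every limit point of $(r_{j_i},a_{j_i},s_{j_i})$ is a zero of $g$ with first coordinate $\rho_i$. By Lemma 5.2 and (2), it equals $(\rho_i,\beta_i,\beta_i)$, as required.

Let $B_i=A_{j_i}$ for $i<k$, and let $B_k$ hold all other vertices. Then $|B_i|=(\beta_i+o(1))n$ for every $i$. For $i<k$, all but $o(n^2)$ pairs inside $B_i$ are edges of $H$.

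### 7.1.2 Pairs Between the Parts

Call a pair *crossing* if its ends lie in different parts. We first show that the crossing pairs have total credit $o(n^2)$. There are three kinds of blocks to consider.

1. A block $A_{j_i}$ gives credit to at most $n^2a_{j_i}(s_{j_i}-a_{j_i})=o(n^2)$ crossing pairs.
2. The other blocks of index less than $j_{k-1}$ contain $o(n)$ vertices altogether.
3. For $j>j_{k-1}$ we have $r_j\le\lambda+o(1)$, so Lemma 5.2 gives $g_j\ge\lambda w_j^2-o(1)$, uniformly in $j$. By (5), $\sum a_jw_j^2=o(1)$ over these indices. The Cauchy–Schwarz inequality gives $\sum a_jw_j=o(1)$, and the total credit from these blocks is at most $n^2\sum a_jw_j$.

Every crossing pair has weight at least $w_{j_{k-1}}$, which tends to $w(\beta_{k-1})>0$. Since $\sigma=o(n^2)$ and its terms are nonnegative, the sum of $1-h_{uv}$ over crossing pairs is $o(n^2)$. The inequality $1-h_{uv}\ge2(p_{uv}-\frac12)^2$ and Cauchy–Schwarz then give

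$$\sum_{uv\text{ crossing}}\big|p_{uv}-\tfrac12\big|=o(n^2). \tag{6}$$

In particular, $H$ has $o(n^2)$ crossing edges. All but $n^{7/4}$ pairs inside any $S_t$ are edges of $H$, so $S_t$ contains $o(n^2)$ crossing pairs. Let $B_i$ be a part that meets $S_t$ in the most vertices, and call $i$ the *type* of $t$. It follows that $|S_t\setminus B_i|=o(n)$, uniformly in $t$.

We may now apply Lemma 4.3 again, with new levels. Give all of $B_i$ one level $y_i$, where $y_1\le\dots\le y_k=1$ are constants. Pairs inside $B_k$ have weight zero, and almost all pairs inside the other parts have entropy zero. Hence

$$\sum_{uv}W_{uv}h_{uv}\le\Big(\sum_{i<j}(1-y_i)\beta_i\beta_j+o(1)\Big)n^2. \tag{7}$$

For $t$ of type $i$ we also have

$$\int_0^1\operatorname{Ent}(C_t^\xi)\,d\xi\le y_i\operatorname{Ent}(C_t\cap B_i)+o(n). \tag{8}$$

The *standard levels* are $y_i=\lambda/\beta_i$ for $i<k$, and $y_k=1$. With these, the right side of (7) is $(F(1)+o(1))n^2$, and the right side of (8) is at most $\lambda n+o(n)$.

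### 7.1.3 The Parts Are Nearly Cliques

Fix $0<\gamma<\beta_k$ and $i<k$. Suppose that every graph in a large set has $\lceil\gamma n\rceil$ disjoint non-adjacent pairs inside $B_i$. There are $2^{O(n\log n)}$ choices for these pairs, so we may assume that they are the same for all the graphs.

A clique meets each such pair in one of only three ways. With $\gamma'=\gamma\log(4/3)$, it follows that

$$\operatorname{Ent}(C_t\cap B_i)\le(\beta_i-\gamma'+o(1))n\qquad\text{for every }t.$$

Take the standard levels, but raise $y_i$ to $\lambda/(\beta_i-\gamma')$. Since $\gamma'<\beta_k\le\lambda$, the levels remain increasing and at most 1. The right side of (8) is still at most $\lambda n+o(n)$ for every $t$. The right side of (7) has decreased by a fixed positive multiple of $n^2$. By Lemma 4.3 and (2), the set is not large, a contradiction.

### 7.1.4 Failure of the Theorem Implies a Contradiction

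If the theorem fails for some $\varepsilon$, then Lemma 4.2 yields a large set of graphs with no suitable partition. Take the parts $B_i$ found above, and fix $0<\gamma<\min(\beta_k,\varepsilon/4k)$. We claim that, for large $n$, each graph in the set has one of two defects:

(a) It violates property 3 for these parts, with $\varepsilon/2$ in place of $\varepsilon$.

(b) It has $\lceil\gamma n\rceil$ disjoint non-adjacent pairs inside some $B_i$ with $i<k$.

Indeed, suppose it has neither. In each $B_i$ with $i<k$, take a maximal collection of disjoint non-adjacent pairs, and move their vertices to $B_k$. What remains of $B_i$ is a clique. Fewer than $2k\gamma n<\varepsilon n/2$ vertices move, so the new partition has all three properties. This proves the claim.

By 7.1.3, no large subset consists of graphs with defect (b). So some large subset consists of graphs with defect (a). There are $2^{O(n)}$ choices for $X$, $Y$ and the sign of the violation, so we may assume these are the same throughout. Taking the expectation of $e(X,Y)$ now contradicts (6). □

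**7.2 Corollary.** *Almost every loosely moral graph has the structure of Theorem 7.1 with proportions $4:3:2:1$. Its largest clique has $(2/5+o(1))n$ vertices.*

**Proof:** The first statement follows from Proposition 3.2 and Theorem 7.1 with $\kappa=1$. By property 3, a clique has more than $\sqrt{2\varepsilon}\,n$ vertices in at most one part. Together with properties 1 and 2, this gives the second statement. □

The digraphs constructed in Proposition 3.2 typically have many two-cycles inside $B_1$. The next theorem shows that no other choice of explanation avoids them.

**7.3 Theorem.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, the digraphs with fewer than $(1/50-\varepsilon)n^2$ two-cycles have at most $2^{(7/20-\delta)n^2}$ distinct moral graphs.*

**Proof:** Suppose not, and take $\kappa=1$. For each such moral graph, choose one such digraph $D$ and use its families as the cover. By Lemma 4.2 we obtain a large set $\mathcal F$. At the cost of a factor $n!$, we may assume that $C_t$ is the family of the same vertex $v_t$ throughout $\mathcal F$.

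Parts 7.1.1 and 7.1.2 apply to $\mathcal F$. Use the standard levels, which are $\frac14,\frac13,\frac12,1$. By Lemma 4.3 and (7),

$$\int_0^1\operatorname{Ent}\big(C_1^\xi,\dots,C_n^\xi\mid E_\xi\big)\,d\xi\ge(\lambda-o(1))n^2. \tag{9}$$

By subadditivity and (8), each index $t$ contributes at most $\lambda n+o(n)$ to this integral. Let $I$ be the set of indices of type 1 with $v_t\in B_1$, and let $J$ be the set of all other indices with $v_t\in B_1$.

Consider $t\in J$, of type $i\ge2$. For $\frac14\le\xi<y_i$, the vertex $v_t$ is outside $U_\xi$, so $E_\xi$ determines its neighbors. The set $C_t\cap B_i$ consists of such neighbors. For these $\xi$, therefore,

$$\operatorname{Ent}(C_t^\xi\mid E_\xi)\le\sum_{u\in B_i}p_{uv_t}+o(n).$$

By (6), the right side is $\beta_in/2$, up to errors whose absolute values sum to $o(n^2)$ over $t\in J$. The bound $\lambda n$ allowed $\beta_in$ for each such $\xi$, so the index $t$ saves

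$$\big(y_i-\tfrac14\big)\frac{\beta_in}{2}\ge\frac n{80}.$$

Thus $J$ contributes at most $|J|(\lambda-\frac1{80})n+o(n^2)$ to (9). This forces $|J|=o(n)$, and so $|I|=(2/5+o(1))n$.

It also follows from (9) that the indices in $I$ jointly contribute at least $\lambda n|I|-o(n^2)=(1/25-o(1))n^2$. For $\xi\ge\frac14$, their sets $C_t^\xi$ have joint entropy $o(n^2)$. For $\xi<\frac14$, these sets are determined, up to $o(n^2)$ bits, by the induced digraph $D[B_1]$. Hence

$$\operatorname{Ent}(D[B_1])\ge\Big(\frac4{25}-o(1)\Big)n^2=2\binom{|B_1|}{2}-o(n^2).$$

Each pair in $B_1$ has four possible states in $D$, one of which is a two-cycle. By subadditivity, the state of all but $o(n^2)$ pairs has entropy $2-o(1)$, and so is asymptotically uniform. The expected number of two-cycles is therefore at least

$$\frac14\binom{|B_1|}{2}-o(n^2)=\Big(\frac1{50}-o(1)\Big)n^2.$$

This contradicts the choice of the digraphs. □

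**7.4 Corollary.** *For almost every $G\in\mathcal L_n$, every digraph with moral graph $G$ has at least $(1/50-o(1))n^2$ two-cycles. There is also a $\gamma>0$ such that almost every $G\in\mathcal L_n$ differs from every moral graph in more than $\gamma n^2$ pairs.*

**Proof:** The first statement follows from Theorem 7.3 and Proposition 3.2. Dags have no two-cycles, so there are at most $2^{(7/20-\delta)n^2}$ moral graphs for some $\delta>0$. For small $\gamma$, each of them is within $\gamma n^2$ changes of at most $2^{\delta n^2/2}$ graphs. Apply Proposition 3.2 once more. □

**7.5 Example.** The table describes the graphs whose edges can be covered by $\kappa n$ cliques. The third row is also the answer to Problem 2.2.

| $\kappa$ | Proportions of the parts | $c(\kappa)$ |
|---|---|---|
| $1/3$ | $2:1$ | $2/9$ |
| $2/3$ | $3:2:1$ | $11/36$ |
| $1$ | $4:3:2:1$ | $7/20$ |
| $4/3$ | $5:4:3:2:1$ | $17/45$ |
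| $2$ | $7:6:5:4:3:2:1$ | $23/56$ |

As $\kappa\to\infty$, Definition 2.5 gives $\frac12-c(\kappa)\sim\frac{2}{9\kappa}$. No linear number of cliques reaches the exponent $\frac12$ of all graphs. □
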